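\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bH}{\mathbf H}
\newcommand{\bxi}{\boldsymbol\xi}
\DeclareMathOperator{\relu}{ReLU}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Exact representation with a sublinear number of neurons and lossless structural compression of DAG-DNNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural pruning aims to lower the number of neurons in a deep neural network (DNN) without degrading its predictions. We ask how far this number can be lowered when the function must be preserved at every input, and the new network may be any ReLU network on a directed acyclic graph (a DAG-DNN). We prove that every continuous piecewise linear function on a triangulation of a convex polytope in $\R^d$ with $m$ simplices is computed exactly by $O(d^6m^{3/4}\log(m+d))$ neurons. Earlier constructions for unstructured triangulations with $d\ge2$ are at least linear in $m$. For planar triangulations, and for shape-regular triangulations in any fixed dimension, we obtain $O(\sqrt m)$ neurons on a bounded number of levels, which is optimal. We also prove that every network with one hidden layer of $N$ neurons equals a DAG-DNN with $O(d^6N^{d/(d+1)}\log(N+d))$ neurons, even when none of its neurons can be pruned. All results allow arbitrary real coefficients. They follow from a theorem that converts a discontinuous point-location program into an exact ReLU network, in which a table of $S$ numbers is read using $O(\sqrt S)$ neurons.
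\end{abstract}

\section{Introduction}

Trained DNNs appear to contain many more neurons than their functions require. Hwang \cite{hwang} studied this phenomenon for DAG-DNNs, with the aim of reaching conclusions that do not depend on an architecture. That work factors a network into lower-triangular matrices and removes the nodes whose values vanish on the training data. The resulting guarantee concerns the training loss, and it applies only when such nodes exist. A basic question is left open: how many neurons does a given function need, if its values on unseen inputs must also be retained and the architecture is free?

The lower-triangular description suggests an answer. A DAG-DNN with $U$ neurons has room for about $U^2/2$ weights, so a function with $m$ degrees of freedom might need only about $\sqrt m$ neurons. This is true for continuous piecewise linear (CPWL) functions of one variable \cite{shen,daubechies}. In two or more variables, the constructions known to us for unstructured triangulations spend at least a constant number of neurons per piece. To spend fewer, a network must reuse its neurons in different parts of the input space. It must therefore decide which part contains the input. Such a decision is discontinuous, and a ReLU network gets it wrong near the boundaries of the parts. This is harmless in approximation, but it rules out a direct construction for exact representation.

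In this paper, we remove that obstacle. Theorem \ref{convert} converts a point-location program into a network that is exact at every input, with an overhead polynomial in the dimension. The size of the network does not depend on the precision of the coefficients or on the conditioning of the triangulation. The construction subtracts from the input, one scale at a time, those components that can be identified reliably.

We then derive three consequences. First, the number of neurons needed for CPWL functions on a planar or shape-regular triangulation with $m$ simplices is $\Theta(\sqrt m)$ (Theorem \ref{optimal}). In particular, a DAG-DNN with two inputs and $q$ linear regions equals one with $O(\sqrt q)$ neurons, whatever its architecture. Second, on an arbitrary triangulation the exponent is at most $3/4$ in every dimension (Theorem \ref{general}). Third, in fixed dimension, every wide network with one hidden layer admits a lossless compression by a polynomial factor (Theorem \ref{shallow}). With two hidden layers, the number of neurons can be made polynomially smaller than the number of weights (Theorem \ref{twolevel}).

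The scope of these results should be stated clearly. The exponents in Theorems \ref{general}, \ref{shallow}, and \ref{twolevel} are not shown to be optimal in general. The compressed networks are new networks rather than sub-networks. Their weights can be large and, in Section \ref{sec:compression}, more numerous than those of the original. We make no claim about training.

The paper proceeds as follows. Section \ref{sec:related} reviews related works. Section \ref{sec:programs} introduces meshes and lookup programs. Section \ref{sec:decomposition} proves the conversion theorem. Section \ref{sec:meshes} applies it to functions on meshes, and Section \ref{sec:compression} applies it to network compression. Section \ref{sec:conclusions} concludes.

\medskip\noindent\textbf{Notation:}\\
Vectors and matrices are written in bold. The input dimension is $d$, and $n=d+1$. The norm $\|\cdot\|$ is the $\ell_1$ norm. The constant in $O(\cdot)$ is absolute unless a statement fixes some parameters.

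\section{Related works}\label{sec:related}

\subsection{DAG-DNNs and exact representation}

We consider DAG-DNNs built from affine maps and ReLUs, and we call them networks for short. In a topological order, each \emph{neuron} applies ReLU to an affine function of the input and the earlier neurons. The output is an affine function of the input and all neurons. The number of \emph{levels} is the largest number of neurons on a directed path. Thus, unlike \cite{hwang}, we do not count linear arcs. A network without biases maps $\mathbf 0$ to $\mathbf 0$.

Networks compute precisely the CPWL functions \cite{arora}, and two levels suffice if the size is unrestricted \cite{brunck}. For functions on a triangulation with $m$ simplices in fixed dimension, He et al.\ \cite{he} obtained linear size under conditions on the mesh, and Longo et al.\ \cite{longo} obtained size $O(m)$ in general. Chen, Garudadri, and Rao \cite{chen} obtained $O(q^2)$ neurons for $q$ convex pieces. Zanotti \cite{zanotti} obtained $O(q)$ neurons on two levels for $q$ connected pieces in the plane. Square-root bounds are known for univariate functions \cite{shen,daubechies} and, up to logarithms, for memorizing finitely many separated points \cite{vardi}.

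Several of our tools have precedents. Reading a table by rows and columns is the idea behind the univariate bounds. Taking medians of shifted copies to repair a thin bad region appears in approximation theory \cite{lu}. Decomposing a real vector scale by scale goes back to Frank and Tardos \cite{frank}; see also \cite{virtual} for recent work that derives exact formulations from optimization algorithms. Our point-location programs adapt random sampling \cite{clarkson}, cuttings \cite{deberg}, quadtree partitions \cite{uncluttered}, and the jump-and-walk method \cite{mucke}.

\subsection{Network pruning}

The lottery ticket hypothesis \cite{frankle} and its strong form \cite{malach} concern sub-networks that approximately match a given accuracy. Wang, Wang, and Ziyin \cite{wang} compress networks with analytic activations and low-dimensional inputs up to a prescribed error. Lossless methods remove or merge neurons whose activation state is constant on the domain \cite{serra}. They give no saving when all neurons are needed within the given architecture. Depth separations \cite{telgarsky} show that certain special functions become cheaper when levels are added. Theorem \ref{shallow} gives a saving for every sufficiently wide shallow network.

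\section{Meshes and lookup programs}\label{sec:programs}

\subsection{Meshes}

We work with cones, so that bounded and unbounded domains can be treated together.

\begin{defn}
Let $C\subseteq\R^n$ be a convex polyhedral cone with non-empty interior.\\
(i) A \emph{mesh} of $C$ is a list of distinct cones $\sigma_0,\dots,\sigma_{m-1}$ with union $C$. Each is generated by $n$ linearly independent vectors, and any two meet in a common face. The generators, scaled to norm one, are the \emph{vertices}.\\
(ii) For a vertex $\bv$ of $\sigma_a$, the linear form $\beta_{a,\bv}$ is the $\bv$-coordinate in the basis formed by the vertices of $\sigma_a$.\\
(iii) The \emph{hat function} $b_{\bv}:C\to[0,\infty)$ equals $\beta_{a,\bv}$ on each cone $\sigma_a$ having the vertex $\bv$, and equals zero on the other cones.
\end{defn}

At each $\bx\in C$, at most $n$ hat functions are non-zero, and
\begin{equation}\label{hats}
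\bx=\sum_{\bv}b_{\bv}(\bx)\bv,\qquad \|\bx\|\le\sum_{\bv}b_{\bv}(\bx).
\end{equation}
We fix $A\ge1$ such that $|\beta_{a,\bv}(\bz)|\le A\|\bz\|$ for all $a$, $\bv$, and $\bz\in\R^n$. Since $C$ is convex, the hat functions are $A$-Lipschitz.

For a convex polyhedron $\Omega\subseteq\R^d$ with non-empty interior, a \emph{mesh of $\Omega$} is a mesh of the closed cone generated by $\Omega\times\{1\}$. The \emph{CPWL functions on the mesh} are the functions $f(\bxi)=F(\bxi,1)$, where $F$ is a linear combination of hat functions. For bounded $\Omega$, these are the usual triangulations and linear finite element functions. A network for $F$ yields one for $f$ when its last input is set to $1$.

\subsection{Lookup programs and their simulation}

A network without biases has no constants. We therefore represent an integer $a$ by the value $at$, where $t>0$ is a unit supplied with the input. In particular, a \emph{bit} is a value in $\{0,t\}$.

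\begin{defn}
A \emph{lookup program} takes $\by\in C$ and $t>0$ and runs a fixed sequence of the following instructions.
\begin{enumerate}
\item[P1.] Linear combination of earlier values, with fixed real coefficients. The cost is $0$.
\item[P2.] Test: from an earlier value $z$, return $t$ if $z>0$ and $0$ otherwise. The cost is $1$.
\item[P3.] $(S,B)$-lookup in a fixed table $\bw_0,\dots,\bw_{S-1}\in\R^B$: from an address $at$ and an earlier value $z$, return $z\bw_a$. The cost is $\sqrt{SB}+B$.
\end{enumerate}
The program comes with finitely many exceptional hyperplanes through $\mathbf 0$, and $\by\in C$ is \emph{admissible} if it lies on none of them. On admissible inputs, every address must be $at$ with $a\in\{0,\dots,S-1\}$. The \emph{depth} is the length of the longest chain of dependent tests and lookups. A \emph{locator} is a lookup program that returns $at$ with $\by\in\sigma_a$ for all admissible $\by$ and all $t>0$.
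\end{defn}

A conjunction or disjunction of any number of bits needs one test. The product of a value and a bit is a $(2,1)$-lookup. Hence the maximum of $k$ values, together with its position, has cost $O(k)$.

\begin{lem}\label{gadgets}
Let $\delta,\Lambda>0$.\\
(i) Two neurons without biases perform a test correctly whenever $z\notin(0,\delta t)$.\\
(ii) A network without biases, with three levels and $O(\sqrt{SB}+B)$ neurons, performs a given $(S,B)$-lookup correctly whenever the address is valid and $|z|\le\Lambda t$.
\end{lem}
\begin{proof}
(i) Take $\relu(z/\delta)-\relu(z/\delta-t)$.

(ii) Let $\Lambda'=\Lambda\max(1,\max_a\|\bw_a\|)$, and define
\begin{align*}
T_i(\alpha)&=\relu(\alpha-(i-1)t)-\relu(\alpha-it),\\
G(z,\gamma)&=\relu(z-\Lambda'(t-\gamma))-\relu(-z-\Lambda'(t-\gamma)).
\end{align*}
For integers $a$ and $i$, $T_i(at)$ is the bit of the event $a\ge i$. For $|z|\le\Lambda't$, we have $G(z,t)=z$ and $G(z,0)=0$.

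Arrange the table, padded with zeros, in $R=\lceil\sqrt{S/B}\rceil$ columns and $P=\lceil S/R\rceil$ rows. For the address $\alpha$, the bits of row $i$ and column $j$ are
\[
\gamma_i=T_{iR}(\alpha)-T_{(i+1)R}(\alpha),\qquad \gamma'_j=T_j(\alpha')-T_{j+1}(\alpha'),\qquad\text{where }\alpha'=\alpha-R\sum_i i\gamma_i .
\]
The result of the lookup is
\[
\sum_{j=0}^{R-1}G\Big(\sum_{i=0}^{P-1}\bw_{iR+j}\,G(z,\gamma_i),\ \gamma'_j\Big),
\]
with the outer $G$ applied to each coordinate. This uses $O(P+RB)=O(\sqrt{SB}+B)$ neurons.
\end{proof}

The simulation can fail when a test is close to a tie. The next lemma shows that a few shifted copies of the input cannot be close to ties too often.

\begin{lem}\label{shifts}
For every lookup program and $\eta\in(0,1)$, there are $\delta>0$ and $\bu_1,\dots,\bu_{2n+1}\in C$ of norm at most $\eta$ with the following property. For every non-zero $\bx\in C$ and $t=\|\bx\|$, at least $n+1$ indices $j$ are \emph{good}. This means that $\bx+t\bu_j$ is admissible and that, on this input, no test has its argument in $(0,\delta t)$.
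\end{lem}
\begin{proof}
Tests and addresses have finitely many outcomes. By induction on the instructions, every value in a run therefore equals $h(\by)+\kappa t$, where the linear form $h$ and the number $\kappa$ come from a finite list of pairs. Add a pair $(h,0)$ for each exceptional hyperplane $\{h=0\}$. Pairs with $h=0$ cause no difficulty if $\delta$ is smaller than every positive $\kappa$.

Take $n+1$ distinct indices $j_0,\dots,j_n$ and pairs $(h_i,\kappa_i)$ with $h_i\ne0$, and consider the system
\begin{equation}\label{system}
h_i(\bx)+h_i(\bu_{j_i})+\kappa_i=0,\qquad i=0,\dots,n .
\end{equation}
There is a non-trivial relation $\sum_ic_ih_i=0$. If (\ref{system}) has a solution, then $\sum_ic_i(h_i(\bu_{j_i})+\kappa_i)=0$, which is a non-trivial affine equation in the shifts. There are finitely many systems, and $C$ has non-empty interior. Thus we can choose the shifts so that no system has a solution. By compactness, there is $\delta>0$ such that, for each system and each $\bx$ of norm one, some left-hand side has absolute value at least $\delta$. Consequently, at most $n$ indices fail to be good at such an $\bx$. Scaling gives the general case.
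\end{proof}

\section{Decomposition of functions across scales}\label{sec:decomposition}

A good copy in Lemma \ref{shifts} finds a cone near $\bx$, but this cone need not contain $\bx$. If $\bx$ is very close to a face shared by many cones, the correct one is determined by much smaller components of $\bx$. We will expose those components by subtracting most of the component along the face.

\subsection{Local models}

We first specify the information about a function that is stored with each cone.

\begin{defn}\label{local}
Let $F:C\to\R$ with $F(\mathbf 0)=0$. Let $g_a(\bx)=\Phi(\bH_a\bx)$ for $0\le a<m$. Here the $\bH_a$ are matrices, and $\Phi$ is a single network without biases that has at most $B$ inputs and at most $B$ neurons. The $g_a$ are \emph{local models of size $B$} for $F$ if there is $M_0\ge1$ such that
\begin{equation}\label{account}
F(\bx)-F(\bx')=g_a(\bx)-g_a(\bx')
\end{equation}
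whenever the following hold for a non-empty set $\Delta$ of vertices of $\sigma_a$:\\
(i) $\bx$ and $\bx'$ lie in a common cone of the mesh, and $b_{\bv}(\bx)=b_{\bv}(\bx')$ for all $\bv\notin\Delta$;\\
(ii) $b_{\bv}(\bx)\ge M_0\rho$ and $b_{\bv}(\bx')\ge M_0\rho$ for all $\bv\in\Delta$, where $\rho=\sum_{\bv\notin\Delta}b_{\bv}(\bx)$.
\end{defn}

A linear form \emph{crosses} a cone if it takes both a positive and a negative value on it. The \emph{chambers} of a finite set of non-zero linear forms are the closures of the components of the set where none of them vanishes.

\begin{lem}\label{models}
Suppose that $g_a=F$ on $\sigma_a$ for every $a$. The condition on $M_0$ in Definition \ref{local} can be met in each of the following cases.\\
(i) $F$ is a linear combination of hat functions, and each $g_a$ is linear.\\
(ii) $C=\R^n$, and each $F-g_a$ is linear on the chambers of a finite set $\mathcal H_a$ of forms that do not cross $\sigma_a$.
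\end{lem}
\begin{proof}
(i) By (\ref{hats}), both sides of (\ref{account}) equal $\sum_{\bv\in\Delta}(b_{\bv}(\bx)-b_{\bv}(\bx'))F(\bv)$.

(ii) Orient each $h\in\mathcal H_a$ so that $h\ge0$ on $\sigma_a$. If $h$ vanishes on $\Delta$, then $h(\bx)=h(\bx')$. Otherwise, both values are at least
\[
\rho\Big(M_0\max_{\bv\in\Delta}h(\bv)-\max_{\|\bz\|=1}|h(\bz)|\Big).
\]
For large $M_0$, this is non-negative for all of the finitely many choices of $a$, $\Delta$, and $h$. Thus no form in $\mathcal H_a$ takes both signs on $\Delta\cup\{\bx,\bx'\}$. This set therefore lies in one chamber, namely any chamber that contains the sum of its elements. On that chamber, $F-g_a$ is linear and vanishes on $\Delta$. Since $\bx-\bx'$ is in the span of $\Delta$, we obtain (\ref{account}).
\end{proof}

\subsection{Conversion of locators into exact networks}

For $1\le k\le n$ and $0<\epsilon\le1$, let
\[
K(k,\epsilon)=\{\bx\in C:\ b_{\bv}(\bx)\ge\epsilon\|\bx\|\text{ for at least $k$ vertices }\bv\}.
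\]
By (\ref{hats}), $K(1,1/n)=C$. We also put $K(n+1,\epsilon)=\{\mathbf 0\}$.

\begin{lem}\label{stage}
Suppose that the mesh has a locator of cost $U$ and that $F$ has local models of size $B\ge1$. Let $D$ be the depth of the locator plus the number of levels of $\Phi$. For every $k\le n$ and $\epsilon\in(0,1]$, there are $\epsilon'\in(0,1]$ and a network without biases that maps each $\bx\in K(k,\epsilon)$ to a pair $(\bx',e)$ with
\[
\bx'\in K(k+1,\epsilon'),\qquad F(\bx)=F(\bx')+e .
\]
The network has $O(n^3(U+\sqrt{mB}+B))$ neurons and $O(D+n)$ levels.
\end{lem}
\begin{proof}
Fix a total order on all vertices, and put
\[
\theta=\frac{\epsilon}{2M_0},\qquad \eta=\frac{\theta}{4nA},\qquad M=\max\Big\{\frac{2A}{\theta},\ nA(M_0+A)\Big\},\qquad M_1=A+nAM .
\]
Extend the locator so that, after finding $a$, it looks up and ranks the coordinates $\beta_{a,\bv}(\by)$. It then selects the set $\Delta$ of the $k$ vertices with the largest coordinates, breaking ties by the fixed order. We list $\Delta$ as $\bv_1,\dots,\bv_k$ \emph{in the fixed order}. Apply Lemma \ref{shifts} to this program and $\eta$.

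\emph{Construction.} The network computes $t=\|\bx\|$ and performs the following steps.
\begin{enumerate}
\item For each $j\le2n+1$, copy $j$ runs the extended locator on $\bx+t\bu_j$ and obtains its own $a$ and $\Delta$.
\item Using the unshifted input, copy $j$ computes
\[
\tilde\rho=\sum_{\bv\notin\Delta}|\beta_{a,\bv}(\bx)|,\qquad \lambda_i^{(j)}=\relu(\beta_{a,\bv_i}(\bx)-M\tilde\rho),\quad i=1,\dots,k,
\]
where the sum runs over vertices of $\sigma_a$. Let $\lambda_i$ be the median of $\lambda_i^{(j)}$ over $j$.
\item Each copy computes $\bx-\sum_i\lambda_i\bv_i$. Let $\bx'$ be the coordinate-wise median of these vectors.
\item Each copy computes $g_a(\bx)-g_a(\bx')$. Let $e$ be the median of these numbers.
\end{enumerate}
Tests and lookups are implemented by Lemma \ref{gadgets}. For $\bx=\mathbf 0$, all outputs vanish, as required, so assume $\bx\ne\mathbf 0$. The good copies form a majority. Hence every median lies between the least and the greatest value supplied by a good copy. It follows that all values fed to lookups in good copies are bounded by a constant times $t$. With $\Lambda$ sufficiently large, the good copies perform every step exactly.

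\emph{Correctness.} Let $\Delta^*$ consist of $k$ vertices with the largest hat functions at $\bx$, and let $\rho=\sum_{\bv\notin\Delta^*}b_{\bv}(\bx)$. Consider a good copy with input $\by=\bx+t\bu_j\in\sigma_a$. Each hat function and each $\beta_{a,\bv}$ changes by at most $A\eta t$ between $\bx$ and $\by$.

Case 1: $\rho>\theta t$. At most $n$ hat functions are non-zero at $\bx$, and $|\Delta|=k$. Therefore
\[
\tilde\rho\ \ge\ \sum_{\bv\notin\Delta}b_{\bv}(\by)-nA\eta t\ \ge\ \sum_{\bv\notin\Delta}b_{\bv}(\bx)-2nA\eta t\ \ge\ \rho-\frac{\theta t}2\ >\ \frac{\theta t}2 .
\]
Thus $M\tilde\rho\ge At$, and every good copy has $\lambda_i^{(j)}=0$. It follows that $\bx'=\bx$ and $e=0$. Since $\rho>0$, we have $k<n$. The $(k+1)$-st largest hat function is at least $\rho/n$, so $\bx'\in K(k+1,\theta/n)$.

Case 2: $\rho\le\theta t$. The hat functions at $\bx$ are at least $\epsilon t$ on $\Delta^*$ and at most $\theta t$ elsewhere, and $\epsilon-\theta>2A\eta$. Hence $\Delta^*$ also carries the $k$ largest hat functions at $\by$, and these are positive. Every good copy therefore has $\Delta=\Delta^*$, listed in the same order.

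Let $\bz=\sum_{\bv\notin\Delta}b_{\bv}(\bx)\bv$, so that $\|\bz\|\le\rho$. Applying the forms $\beta_{a,\bv}$ to $\bx=\sum_ib_{\bv_i}(\bx)\bv_i+\bz$ gives
\begin{equation}\label{upper}
|\beta_{a,\bv_i}(\bx)-b_{\bv_i}(\bx)|\le A\rho,\qquad \tilde\rho\le nA\rho .
\end{equation}
Next, let $\sigma_c$ contain $\bx$; its vertices include $\Delta$. The vector $\br=\bx-\sum_i\beta_{a,\bv_i}(\bx)\bv_i$ has norm at most $\tilde\rho$. For each vertex $\bv\notin\Delta$ of $\sigma_c$, we have $b_{\bv}(\bx)=\beta_{c,\bv}(\br)$. Hence
\begin{equation}\label{lower}
\rho\le nA\tilde\rho .
\end{equation}
Now write
\[
b_{\bv_i}(\bx)-\lambda_i^{(j)}=\min\big\{b_{\bv_i}(\bx),\ b_{\bv_i}(\bx)-\beta_{a,\bv_i}(\bx)+M\tilde\rho\big\}.
\]
The first entry is at least $\epsilon t\ge M_0\rho$. By (\ref{upper}) and (\ref{lower}), the second lies in $[M_0\rho,M_1\rho]$. This holds for every good copy, so the medians satisfy
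\begin{equation}\label{shrunk}
M_0\rho\le b_{\bv_i}(\bx)-\lambda_i\le M_1\rho .
\end{equation}
All good copies produce the same vector in step 3, so $\bx'=\bx-\sum_i\lambda_i\bv_i$. By (\ref{shrunk}), this vector lies in $\sigma_c$, and its hat functions on $\Delta$ are $b_{\bv_i}(\bx)-\lambda_i$. Its other hat functions are those of $\bx$. Equation (\ref{account}) now applies to every good copy, and hence $e=F(\bx)-F(\bx')$.

If $\rho=0$, which always holds for $k=n$, then $\bx'=\mathbf 0$. Otherwise, $k+1$ hat functions at $\bx'$ are at least $\rho/n$, while $\|\bx'\|\le(kM_1+1)\rho\le nM_1\rho$. Thus $\epsilon'=\min\{\theta/n,1/(n^2M_1)\}$ works in both cases.

\emph{Size.} Besides the locator, a copy uses:
\begin{itemize}
\item $2n$ lookups of type $(m,n)$ for the coordinates of $\bx$ and $\by$;
\item $O(n^2)$ neurons to rank and select coordinates;
\item $k$ lookups of type $(mn,n)$ for the vectors $\lambda_i\bv_i$, addressed by $a$ and the position of $\bv_i$ in $\sigma_a$;
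\item $2n$ lookups of type $(m,B)$ and two copies of $\Phi$ for step 4.
\end{itemize}
This amounts to $O(n^2(U+\sqrt{mB}+B))$ neurons on $O(D+1)$ levels per copy. Each of the $O(n)$ medians is computed by a sorting network with $O(n^2)$ neurons and $O(n)$ levels.
\end{proof}

\begin{thm}[Conversion]\label{convert}
Suppose that a mesh of $C\subseteq\R^n$ with $m$ cones has a locator of cost $U$, and that $F$ has local models of size $B\ge1$. Then $F$ is computed exactly on all of $C$ by a network with
\[
O\big(n^4(U+\sqrt{mB}+B)\big)
\]
neurons and $O(n(D+n))$ levels, with $D$ as in Lemma \ref{stage}. For a linear combination of hat functions, $O(n^4(U+\sqrt m))$ neurons suffice.
\end{thm}
\begin{proof}
Start with $C=K(1,1/n)$ and compose the networks of Lemma \ref{stage} for $k=1,\dots,n$. The last vector is $\mathbf 0$, so $F(\bx)$ is the sum of the $n$ numbers $e$. The final assertion follows from Lemma \ref{models}(i), with $B=1$ and $\Phi$ the identity.
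\end{proof}

\noindent\textbf{Remark 1.} The constants $A$, $M_0$, and $\delta$ reflect the conditioning of the problem. They affect the magnitude of the weights, but not the number of neurons or levels.

\section{Representation of functions on meshes}\label{sec:meshes}

\subsection{Planar and shape-regular meshes}

We begin with the standard parameter count, which provides the benchmark.

\begin{prop}\label{count}
In a linear space of functions on $\Omega$ of dimension $V$, almost every function requires more than $\sqrt{2V}-d-2$ neurons.
\end{prop}
\begin{proof}
Choose $V$ points at which evaluation maps the space bijectively onto $\R^V$. Every network with at most $U$ neurons is an instance of the complete DAG on $U$ neurons, which has $(U+1)(U+2d+2)/2$ parameters. If $U\le\sqrt{2V}-d-2$, this number is less than $V$. The map from parameters to the $V$ values is locally Lipschitz, so its image has measure zero.
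\end{proof}

A triangulation of a convex polytope is \emph{$\kappa$-shape-regular} if each simplex $\tau$ contains a ball of radius $\operatorname{diam}(\tau)/\kappa$, in the Euclidean metric. The sizes of the simplices may vary arbitrarily. In the plane we need no such assumption, because of the following known result.

\begin{lem}[\cite{deberg}]\label{cutting}
For $J$ pairwise disjoint segments in the plane and $1\le r\le J$, the plane can be divided into $O(r)$ possibly unbounded triangles, the interior of each of which meets at most $J/r$ of the segments.
\end{lem}

\begin{thm}\label{optimal}
Consider a mesh of $\Omega$ with $m$ simplices. Suppose that either $d=2$, or the mesh is $\kappa$-shape-regular with $d$ and $\kappa$ fixed. Every CPWL function on the mesh is computed exactly by a network with $O(\sqrt m)$ neurons, $O(m)$ weights, and $O(1)$ levels. Almost every such function requires $\Omega(\sqrt m)$ neurons, whatever the architecture.
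\end{thm}
\begin{proof}
We will construct $O(\sqrt m)$ lists, each of $O(\sqrt m)$ cones. We will also give a program of cost $O(\sqrt m)$ and depth $O(1)$ that finds a list with a cone containing $\by$.

This suffices for the upper bound. Indeed, $n$ lookups with $S,B=O(\sqrt m)$ give the coordinates of $\by$ in all cones of that list, with unused entries padded by zeros. Declare the facet hyperplanes exceptional. Exactly one entry then has all coordinates positive, and $O(\sqrt m)$ tests identify it. One more lookup fetches the addresses of the listed cones; we multiply them by these bits and add. We obtain a locator of cost $O(\sqrt m)$ and depth $O(1)$, and Theorem \ref{convert} applies. The number of weights is at most quadratic in the number of neurons.

\emph{Planar meshes.} Let $\Gamma$ be one of the eight triangular facets of the unit ball of $\|\cdot\|$ in $\R^3$. The two-dimensional faces of the cones cut out at most $3m$ segments in $\Gamma$, which meet only at endpoints. Shorten these segments slightly and apply Lemma \ref{cutting}. Intersecting the result with $\Gamma$ and triangulating gives $O(\sqrt m)$ triangles, the interior of each meeting $O(\sqrt m)$ shortened segments.

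Let the shortening tend to zero, pass to a convergent subsequence of these divisions of $\Gamma$, and discard degenerate triangles. A segment that meets the interior of a limit triangle eventually does so for the approximating triangles, even after shortening. Thus the same bound holds for the limit triangles and the original segments.

For each limit triangle, list the cones whose interiors meet its interior. Such a cone either contains the triangle or has a two-dimensional face that meets its interior. Each list therefore has $O(\sqrt m)$ members. Declare the planes spanned by the sides of the triangles exceptional. For an admissible $\by$, three tests per triangle find the unique triangle containing $\by/\|\by\|$, and hence the list.

\emph{Shape-regular meshes.} After scaling and translating, assume that $\Omega\subseteq[0,1)^d$ has diameter less than one. Consider the tree of half-open dyadic cubes. A cube of side $s$ meets only $O(1)$ simplices of diameter greater than $s/2$. To see this, shrink each such simplex towards one of its points in the cube until its diameter is $s/2$. The resulting simplices contain balls of radius $s/(2\kappa)$ with disjoint interiors, all within distance $s/2$ of the cube.

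Attach each simplex $\tau$ to the dyadic cubes that meet it and have side in $[\operatorname{diam}\tau,2\operatorname{diam}\tau)$. There are at most $2^dm$ attachments, and $O(1)$ at each cube. Process the tree from the bottom up. Mark a cube when its subtree contains at least $\sqrt m$ uncollected attachments, and let the cube collect them. Finally, mark the root and let it collect the remainder. There are $O(\sqrt m)$ marked cubes, and each collects at most $2^d\sqrt m+O(1)$ attachments.

The list of a marked cube $Q$ consists of the simplices whose attachments it collected, together with the $O(1)$ simplices that meet $Q$ and are attached to an ancestor of $Q$. Suppose that $\bxi\in\tau$ and that $Q$ is the smallest marked cube containing $\bxi$. The simplex $\tau$ is attached to a cube containing $\bxi$. Either this cube is an ancestor of $Q$, or the attachment was collected by $Q$. In both cases $\tau$ is on the list of $Q$.

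For $\bxi=(y_1,\dots,y_d)/y_n$, membership in a cube is decided by $O(1)$ tests. The bit saying that $Q$ is the smallest marked cube containing $\bxi$ is the membership bit of $Q$ minus those of its maximal marked proper sub-cubes. This gives the required program.

\emph{Lower bound.} The mesh has $\Omega(m)$ vertices. In the plane, this follows from Euler's formula. In the shape-regular case, the packing bound for a very small cube shows that each vertex lies in $O(1)$ simplices. Apply Proposition \ref{count} to the span of the hat functions.
\end{proof}

A \emph{linear region} of a CPWL function is a connected component of the set on which it is locally affine. It need not be convex.

\begin{cor}\label{planar}
Every CPWL function $f:\R^2\to\R$ with $q$ linear regions is computed exactly on $\R^2$ by a network with $O(\sqrt q)$ neurons and $O(1)$ levels. In particular, this applies to the function of any DAG-DNN with two inputs and piecewise linear activations.
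\end{cor}
\begin{proof}
The set where $f$ is not locally affine is a plane graph made of segments, rays, and lines. Distinct affine functions cannot agree along two non-parallel segments. After collinear edges are merged, every vertex therefore has degree at least three. Adding a vertex at infinity and applying Euler's formula shows that there are at most $3q$ edges.

The function $F(s\bxi,s)=sf(\bxi)$ extends continuously to the closed half-space $s\ge0$, because $f$ is Lipschitz. The unit ball of $\|\cdot\|$ has four facets in this half-space. On them, the edges project to $O(q)$ non-crossing segments. Complete these segments and the sides of the facets to a triangulation. Its cones form a mesh of size $O(q)$ on which $F$ is piecewise linear, and Theorem \ref{optimal} applies.
\end{proof}

\noindent\textbf{Remark 2.} A value $z$ can be carried across a level as $\relu(z)-\relu(-z)$. Since the number of levels is bounded, Theorem \ref{optimal} and Corollary \ref{planar} also hold for ordinary layered networks without skip connections.

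\subsection{Arbitrary meshes}

Without any geometric assumption, we locate a point by walking along a ray. A fixed sample of cones allows us to skip all but the last few steps.

\begin{thm}\label{general}
In every dimension $d$, every CPWL function on a mesh with $m$ simplices is computed exactly by a network with $O(d^6m^{3/4}\log(m+d))$ neurons.
\end{thm}
\begin{proof}
Choose $\bp$ in the interior of $\sigma_0$ such that $\beta_{a,\bv}(\bp)\ne0$ for all $a$ and $\bv$. Define the linear forms
\[
s_{a,\bv}(\by)=-\beta_{a,\bv}(\by)/\beta_{a,\bv}(\bp).
\]
The exceptional hyperplanes are the zero sets of these forms and of their non-zero pairwise differences. There are at most $(mn)^2$ of them. The set $I_a=\{s\ge0:\by+s\bp\in\sigma_a\}$ consists of the numbers $s$ with $l_a\le s\le r_a$, where
\[
l_a=\max\big(\{0\}\cup\{s_{a,\bv}(\by):\beta_{a,\bv}(\bp)>0\}\big),\qquad r_a=\min\{s_{a,\bv}(\by):\beta_{a,\bv}(\bp)<0\},
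\]
and an empty minimum is $\infty$.

Let $\by$ be admissible. For each $a$, the numbers $s_{a,\bv}(\by)$ are distinct and non-zero. Hence each non-empty $I_a$ has positive length, and the ray $\by+s\bp$ meets no face of codimension two. These intervals cover $[0,\infty)$ and have disjoint interiors. As $s$ decreases from $\infty$ to $0$, the ray visits a sequence of distinct cones that starts at $\sigma_0$ and ends at the cone containing $\by$. If $l_a>0$, the successor of $\sigma_a$ is its neighbor across the facet $\beta_{a,\bv}=0$, where $\bv$ attains the maximum in $l_a$.

The sequence depends only on the position of $\by$ relative to the exceptional hyperplanes. Let $k=\lceil m^{1/4}\rceil$. Over all admissible $\by$, the number of runs of $k$ consecutive cones is at most
\[
Q=m\big((mn)^2+1\big)^n .
\]
Draw $T=\lceil(m/k)(1+\ln Q)\rceil$ cones uniformly and independently. A given run is missed with probability at most $e^{-kT/m}<1/Q$. We can therefore fix a sample that meets every run, and we add $\sigma_0$ to it.

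The locator first computes $l_a$ and $r_a$ for each sampled cone, skipping infinite values. Among those with non-empty $I_a$, it selects the cone with the least $l_a$. The forms involved are fixed, so this costs $O(nT)$. The selected cone is the last sampled cone in the sequence. Consequently, fewer than $k$ cones follow it.

The locator then takes $k$ steps. In each step, $n$ lookups of type $(m,n)$ compute the numbers that define $l_a$, with zeros stored for the unused forms. If $l_a>0$, an $(mn,1)$-lookup returns the successor; otherwise, the address is kept. The final cone contains $\by$. The total cost is
\[
O\big(nT+k(n^{3/2}\sqrt m+n^2)\big)=O\big(n^2m^{3/4}\log(m+d)\big),
\]
and Theorem \ref{convert} completes the proof.
\end{proof}

\section{Lossless structural compression}\label{sec:compression}

Consider a network with one level, whose $N$ neurons have distinct breaking hyperplanes and non-zero output weights. Its function is non-differentiable along every one of these hyperplanes. Any network with one level that computes the same function thus needs $N$ neurons, so no pruning is lossless, even with re-training. The function may have on the order of $N^d$ linear regions, so Section \ref{sec:meshes} does not give a saving for general $d$ either.

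We instead choose a coarse mesh such that most neurons are linear on each cone. The remaining neurons form the local model of that cone.

\begin{lem}\label{sample}
Given a list of $J\ge1$ non-zero linear forms on $\R^n$ and a number $R\ge8n$, there is a mesh of $\R^n$ with $m\le2R^d$ cones, each crossed by $O(n^2J\log(J+d)/R)$ members of the list. The mesh has a locator of cost $O(nm)$ and depth two.
\end{lem}
\begin{proof}
We follow the sampling argument of \cite{clarkson}. Draw $s=\lfloor R/2\rfloor-n\ge R/4$ members uniformly and independently, and add the $n$ coordinate forms. The chambers of these forms are pointed cones. Order their rays. Triangulate each face recursively, by joining its first ray to the triangulations of its facets that do not contain that ray. This gives a mesh without new rays.

Each cone of the mesh arises from a chain of faces, one in each dimension from $1$ to $n$. Such a chain is determined by $d$ hyperplanes, which cut out the successive spans, and by $n$ choices of side. Hence $m\le2^n(s+n)^d\le2R^d$.

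Every ray lies on a line cut out by $d$ of the $J+n$ available forms. Thus at most $Q=(2(J+n)^d)^n$ cones can occur, over all samples. A cone crossed by more than $J(1+\ln Q)/s$ members is crossed by no sampled form with probability less than $1/Q$. For some sample, every such cone is therefore crossed by a sampled form, and so it is not in the mesh. This proves the crossing bound.

The locator tests all coordinates in all cones, with the facet hyperplanes declared exceptional.
\end{proof}

\begin{thm}\label{shallow}
Every network on $\R^d$ with one level of $N$ neurons computes the same function on all of $\R^d$ as some network with
\[
O\big(d^6N^{d/(d+1)}\log(N+d)\big)
\]
neurons and $O(d^2)$ levels.
\end{thm}
\begin{proof}
Treat the biases as weights of an additional input, and absorb the magnitudes of the output weights into the neurons. The function becomes
\[
F=\ell+\sum_{i=1}^N\pm\relu(h_i),
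\]
with linear forms $\ell$ and $h_i$ on $\R^n$. We may assume $h_i\ne0$. Put $R=N^{1/(d+1)}$. If $R<8n$, the original network already satisfies the bound.

Otherwise, Lemma \ref{sample} gives a mesh with $m\le2N^{d/(d+1)}$ cones. Each is crossed by at most $B_0=O(n^2N^{d/(d+1)}\log(N+d))$ of the forms $h_i$. The terms whose forms do not cross $\sigma_a$ are linear on $\sigma_a$. Let $g_a$ be the sum of the crossing terms and of the linear form that agrees with the rest of $F$ on $\sigma_a$. Then $g_a(\bx)=\Phi(\bH_a\bx)$, where
\[
\Phi(z_0,\dots,z_{2B_0})=z_0+\sum_{i=1}^{B_0}\relu(z_i)-\sum_{i=B_0+1}^{2B_0}\relu(z_i)
\]
and unused rows of $\bH_a$ are zero. By Lemma \ref{models}(ii), these are local models of size $2B_0+1$. Theorem \ref{convert} applies with $U=O(nm)$ and $D=3$.
\end{proof}

For two levels, the natural measure of the original network is its number of non-zero weights. Such a network can have as many neurons as weights, up to a constant factor. The next theorem shows that so many neurons are never needed.

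\begin{thm}\label{twolevel}
Fix $d$, and let $c=1/((d+1)(d^2+1))$. Every network on $\R^d$ with at most two levels and $W\ge2$ non-zero weights computes the same function as some network with $O(W^{1-c}\log W)$ neurons and $O(1)$ levels.
\end{thm}
\begin{proof}
Discard unused and constant neurons, and pass to $\R^n$ as before. The function has the form
\[
F=F_0+\sum_i\pm\relu(F_i).
\]
Here $F_0$ has one level with at most $W$ neurons. For $i\ge1$, $F_i$ has one level with $k_i\ge1$ neurons, and $\sum_ik_i\le W$. Theorem \ref{shallow} handles $F_0$. Put $K=W^{1/(d^2+1)}$.

If $k_i>K$, we apply Theorem \ref{shallow} to $F_i$ and add one neuron. Since $k_i^{d/(d+1)}\le k_iK^{-1/(d+1)}$, these terms together need $O(WK^{-1/(d+1)}\log W)=O(W^{1-c}\log W)$ neurons.

It remains to compute the sum $F'$ of the terms with $k_i\le K$. The $k_i$ forms in the neurons of $F_i$ have $O(k_i^d)$ chambers, because they define hyperplanes through the origin of $\R^{d+1}$. Let $\mathcal L_i$ consist of these forms and the non-zero linear pieces of $F_i$. Then $\relu(F_i)$ is linear on each chamber of $\mathcal L_i$. The lists $\mathcal L_i$ have total length $J=O(WK^{d-1})$.

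Apply Lemma \ref{sample} to their concatenation with $R=(WK^d)^{1/(d+1)}$. We may assume $R\ge8n$, since otherwise $W$ is bounded. Call a term \emph{active} at $\sigma_a$ if a member of its list crosses $\sigma_a$. At most $B_0=O(J\log W/R)$ terms are active at each cone. Let $g_a$ be the sum of the active terms and of the linear form that agrees with the rest of $F'$ on $\sigma_a$.

Every term is obtained by substituting linear forms into one of the two fixed networks
\[
\pm\relu\Big(z_0+\sum_{1\le j\le K}\relu(z_j)-\sum_{1\le j\le K}\relu(z'_j)\Big).
\]
Let $\Phi$ be the sum of one input and $B_0$ copies of each of these networks. By Lemma \ref{models}(ii), the $g_a$ are local models for $F'$ of size $O(KB_0+1)=O(R^d\log W)$. The mesh has $O(R^d)$ cones, and $R^d=W^{1-c}$. Theorem \ref{convert} gives the result.
\end{proof}

\noindent\textbf{Remark 3.} Theorem \ref{shallow} trades weights for neurons, and the trade can be moderated. Fix $d$, split the $N$ neurons into groups of size $G$, and compress each group separately. This gives $O(NG^{-1/(d+1)}\log G)$ neurons and $O(NG^{(d-1)/(d+1)}\log^2G)$ weights. Thus, for each fixed $\epsilon>0$ and large $N$, at most $\epsilon N$ neurons and $O(N)$ weights suffice. The replacements preserve the function everywhere. They can therefore also be applied to a complete sub-graph of a larger DAG-DNN, in the sense of \cite{hwang}, without changing any training or test prediction.

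\section{Conclusions}\label{sec:conclusions}

We have shown that a ReLU network can carry out point location and table lookup without losing exactness. This determines the number of neurons needed for CPWL functions on planar and shape-regular meshes up to a constant factor. It gives a sublinear bound, with an exponent independent of the dimension, on all meshes. It also shows that wide shallow networks on low-dimensional inputs always contain a polynomial excess of neurons, including those networks in which pruning finds none.

Three questions remain open. The first is whether the exponent $3/4$ for arbitrary meshes can be lowered to $1/2$; by Theorem \ref{convert}, a cheaper locator would suffice. The second is the correct exponent for shallow networks, which lies between $1/2$ (Proposition \ref{count}) and $d/(d+1)$. The third is whether Theorem \ref{twolevel} extends to three or more levels.

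\end{document}
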